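\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\ED}{\mathsf{ED}}
\newcommand{\Model}{\mathsf{Model}}
\newcommand{\GenModel}{\mathsf{GenModel}}
\newcommand{\Setup}{\mathsf{Setup}}
\newcommand{\Watermark}{\mathsf{Watermark}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\Sign}{\mathsf{Sign}}
\newcommand{\Verify}{\mathsf{Verify}}
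\newcommand{\Sketch}{\mathsf{Sketch}}
\newcommand{\Recover}{\mathsf{Recover}}
\newcommand{\Encode}{\mathsf{Encode}}
\newcommand{\ListRecover}{\mathsf{ListRecover}}
\newcommand{\Race}{\mathsf{Race}}
\newcommand{\Search}{\mathsf{Search}}

\title{Compact and Edit-Robust Publicly-Detectable Watermarking\\ for Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an unforgeable, distortion-free, publicly-detectable watermark that
embeds signatures at a $1-\eta$ fraction of the model's min-entropy rate, for any
constant $\eta>0$. It works with any signature scheme and needs no random oracle.
At constant entropy density it survives any $o(1)$ fraction of insertions,
deletions and substitutions made with knowledge of the keys. Under the permuted
codes conjecture it survives a constant fraction. We also bound what any
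model-agnostic scheme can achieve. At entropy rate $h$ and with $\kappa$ bits of
security, the excerpt needed for detection must be longer than the excerpt that
detection certifies by about $2\kappa/h$ tokens. Our scheme attains this bound
with the signature length in place of $\kappa$.
\end{abstract}

\section{Introduction}

A publicly-detectable watermark lets anyone check that a text came from a given
language model (LM), while only the model provider can create text that passes
the check. \citet{FGJ} describe such a watermark by four parameters
$(\delta_s,\delta_c,\delta_r,\varepsilon)$. An accepted text shares $\delta_s$
consecutive tokens with a genuine response. A response of $\delta_c$ tokens is
accepted, and so is any text that keeps $\delta_r$ consecutive tokens of a
response. An observer without the keys notices the watermark with advantage at
most $\varepsilon$. If every $\ell$ tokens carry $\alpha$ bits of min-entropy,
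their main theorem gives
\begin{equation}\label{eq:old}
 (\delta_s,\delta_c,\delta_r,\varepsilon)=
 \bigl(\ell,\ \ell+\ell\lambda_c,\ 2(\ell+\ell\lambda_c),\ \exp(-\Omega(\alpha))\bigr)
\end{equation}
in the random oracle model. Here $\lambda_c$ is at least the signature length
$\lambda_\sigma$.

This result leaves most of the entropy unused. Rejection sampling can place only
$O(\log\lambda)$ bits in a block in polynomial time, whereas the distortion bound
is negligible only if $\alpha=\omega(\log\lambda)$. It also requires a long run
of unedited tokens. Later work addresses the second issue in part. \citet{LSS}
obtain unforgeable public detection under a subconstant fraction of
substitutions, using the same embedding and a random oracle. \citet{CGGMW}
tolerate a constant fraction of edits by an adversary who knows the detection
key, but that key also allows her to watermark text of her own. This leads to
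the following question.
\begin{quote}\centering
How much text does an unforgeable public watermark need,\\ and how much of that text may be edited?
\end{quote}

Write $h=\alpha/\ell$. For every $s\ge1$ and every constant $\eta>0$,
Theorem~\ref{thm:main} replaces~\eqref{eq:old} by
\[
 \bigl(s,\ s+g,\ s+2g,\ \negl(\lambda)\bigr),\qquad
 g=\ell\,\lceil(1+\eta)\lambda_\sigma/\alpha\rceil .
\]
Our results give the following properties.
\begin{enumerate}
\item \textbf{Compactness.} A signature occupies about $\lambda_\sigma/h$ tokens,
a factor of about $\alpha$ fewer than in~\eqref{eq:old}. The detector still knows
neither the model nor the prompt.
\item \textbf{Weaker assumptions.} Any signature scheme suffices, in the standard
model. Distortion is negligible for every efficient model, whatever its entropy.
\item \textbf{Edit robustness with unforgeability.} Suppose that $h$ is a constant
fraction of its maximum possible value. Then the scheme tolerates any $o(1)$
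fraction of worst-case edits, and $g$ grows by at most $\ell+o(\delta_r)$. By a
theorem of \citet{GGW}, no black-box construction reaches a constant fraction. We
do reach a constant fraction under the conjecture of \citet{CGGMW}. In both cases
the detector recovers $s$ tokens of the original response verbatim.
\item \textbf{Lower bounds.} Theorem~\ref{thm:lower} shows that $\kappa$-bit
unforgeability forces $\delta_c-\delta_s\gtrsim\kappa/h$ and
$\delta_r-\delta_s\gtrsim2\kappa/h$. Both of our gaps are therefore optimal up to
$1+\eta+o(1)$ and the overhead $\lambda_\sigma/\kappa$ of the signature scheme
itself. In particular, the factor two paid for cropping is inherent.
\end{enumerate}

\section{Security Model}

\subsection{Preliminaries}

Logarithms are binary, $\lambda$ is the security parameter, and inequalities are
asserted for sufficiently large $\lambda$. Parameters are polynomially bounded,
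efficiently computable functions of $\lambda$. Efficient adversaries may be
non-uniform. The vocabulary $\T$ has size $V\ge2$, and responses have $N$ tokens.
We use Python notation for slices. A \emph{window} is a contiguous substring.

The edit distance $\ED$ counts token insertions, deletions and substitutions. We
say that $y$ \emph{$d$-contains} $w$ if $\ED(u,w)\le d$ for some window $u$ of
$y$. In that case $y$ also $d$-contains every window of $w$.

A model is an efficient algorithm $\Model(\rho,x)$ that maps a prompt $\rho$ and
previous tokens $x$ to a list of rational next-token probabilities. The algorithm
$\GenModel_t(\rho)$ samples $t$ tokens from it in sequence.

We use a perfectly correct signature scheme $(\mathsf{Gen},\Sign,\Verify)$ with
deterministic verification and $\lambda_\sigma$-bit signatures, unforgeable under
chosen-message attack. Since one can guess a signature,
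$\lambda_\sigma=\omega(\log\lambda)$. Signatures imply one-way functions and
hence pseudorandom functions (PRFs) \citep{HILL,GGM}. We need three tools from
coding theory.

\begin{theorem}[Document exchange; \citealp{CJLW,Hae}]\label{thm:de}
There are deterministic polynomial-time algorithms $\Sketch$ and $\Recover$ with
the following property for $1\le k'\le n'/4$. For $w\in\bits^{n'}$, the string
$\Sketch(w)$ has $O(k'\log^2(n'/k'))$ bits, and $\Recover(u,\Sketch(w))=w$ for
every $u$ obtained from $w$ by at most $k'$ insertions and deletions.
\end{theorem}

We apply this to strings of $s\le n$ tokens subject to $1\le k\le n/8$ edits.
Append $\lceil n\rceil-s$ fixed tokens to both strings, and write each token with
$\lceil\log V\rceil$ bits. The sketch then has length
\begin{equation}\label{eq:sketch}
 \lambda_\psi=O\bigl(k\log V\log^2(n/k)\bigr).
\end{equation}
For $k=0$ we set $\lambda_\psi=0$ and let $\Recover$ return $u$.

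The second tool is the folded Reed--Solomon code of \citet{GR}, with the decoder
of \citet{GW}. Appendix~\ref{app} proves it for our parameters.

\begin{lemma}[List recovery]\label{lem:lr}
Fix positive integers $\Gamma$ and $1/\xi\ge4$, and let $f=\Gamma/\xi^2$. Suppose
that $fR<2^b$, and put $K=\lfloor(1-3\xi)fR\rfloor$. There are algorithms
$\Encode:\bits^{Kb}\to(\bits^{fb})^R$ and $\ListRecover$, running in time
$2^{O(b)}$, with the following property. Given a set $\mathcal V$ of at most
$\Gamma R$ pairs, $\ListRecover(\mathcal V)$ outputs a list that includes every
$P$ with $(j,\Encode(P)_j)\in\mathcal V$ for at least $(1-\xi)R$ indices
$j\in\{0,\dots,R-1\}$.
\end{lemma}

\begin{theorem}[\citealp{GS}]\label{thm:gs}
Given $S$ points of $\F_q^2$, one can list in time $\poly(q)$ all polynomials of
degree at most $D\ge1$ whose graph contains more than $\sqrt{DS}$ of the points.
\end{theorem}

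\subsection{Assumptions}

Our entropy assumption is that of \citet{FGJ}. We use it only for completeness
and robustness.

\begin{assumption}\label{as:ent}
After any prompt and any previous tokens, each string of $\ell$ tokens has
probability at most $2^{-\alpha}$. We write $h=\alpha/\ell\le\log V$.
\end{assumption}

The next assumption is used only for a constant edit rate. It is the permuted
codes conjecture \citep[Conjecture~3.1]{CGGMW}, specialized to Reed--Solomon codes.

\begin{assumption}\label{as:prs}
Let $q=\lambda^{\Theta(1)}$ be a power of two, and let $\mathcal N$ be the set of
polynomials over $\F_q$ of degree at most $q^{1/5}$. Choose secret uniform
permutations $\pi$ and $(\pi_e)_{e\in\F_q}$ of $\F_q$. To form a \emph{sample},
draw $\nu\in\mathcal N$ uniformly, set $c_e=\pi_e(\nu(\pi(e)))$ for each
$e\in\F_q$, and replace each $c_e$ by a uniform element independently with
probability $1/4$. Polynomially many samples are computationally
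indistinguishable from independent uniform vectors.
\end{assumption}

\subsection{Entity Interaction}

The \emph{provider} runs $\Setup(1^\lambda)\to(\sk,\pk)$, publishes $\pk$, and
answers a prompt $\rho$ with $x\gets\Watermark_\sk(\rho)\in\T^N$. A \emph{user}
who holds a text $y$ picks a radius $d\in\{0,\dots,k\}$ and runs the
deterministic test $\Detect_\pk(y,d)$. We call $k$ the \emph{edit budget}. All
three algorithms run in polynomial time. The scheme is \emph{model-agnostic} if
$\Watermark$ uses $\Model$ only as an oracle, and $\Setup$ and $\Detect$ do not
use it at all.

\subsection{Definitions}

\begin{definition}\label{def:main}
A scheme is a \emph{$(\delta_s,\delta_c,\delta_r,\varepsilon)$-publicly-detectable
watermark with edit budget $k$} if the following hold.
\begin{itemize}
\item \textbf{Completeness.} Fix any prompt. Except with negligible probability
over the keys and the response $x$, $\Detect_\pk(y,d)$ accepts for all $d\le k$
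and all $y$ that $d$-contain $x[:\delta_c]$.
\item \textbf{Soundness.} An efficient forger is given $\pk$ and oracle access to
$\Watermark_\sk$. With only negligible probability does it output an accepted
pair $(y,d)$ such that $y$ $d$-contains no length-$\delta_s$ window of any
response it received.
\item \textbf{Robustness.} The completeness condition holds simultaneously for
all length-$\delta_r$ windows of $x$, in place of $x[:\delta_c]$.
\item \textbf{Distortion-freeness.} An efficient distinguisher without the keys
has advantage at most $\varepsilon$ between the oracle pairs
$(\Model,\Watermark_\sk)$ and $(\Model,\GenModel_N)$.
\end{itemize}
\end{definition}

We assume $N\ge\delta_c$ throughout. At radius $0$, these conditions imply those
of \citet{FGJ}. The editing adversary may be unbounded and may know both keys,
and the radius in the soundness condition is the same as in the robustness
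condition.

A scheme \emph{allows key-dependent prompts} if completeness and robustness also
hold when the prompt is an arbitrary function of the keys with at most $N$
tokens. A watermark or signature scheme is \emph{$\kappa$-bit unforgeable} if
every forger running in time $t$ succeeds with probability at most $t2^{-\kappa}$.

\section{Protocol}

\subsection{Technical Overview}

As in \citet{LSS}, a response is a chain of \emph{segments}, each carrying a
signature and a sketch of the text before it. The main work is to make a segment
hold nearly as many bits as its entropy, in a form that survives edits.

The detector does not know where the entropy lies. We therefore cut the text into
\emph{chunks} of varying length, each with probability about $2^{-B}$, where $B$
is a large multiple of $\log\lambda$. This is the parsing of \citet{Tun}. There
are only polynomially many choices for the next chunk, and we select one by the
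exponential race of \citet{Aar}. Over a fresh hash function, the winner has
exactly the model's distribution. Yet its hash equals a prescribed string of
almost $B$ bits.

A small part of the prescribed string is a \emph{marker} of zeros, and the rest is
a code symbol. The marker lets the detector find the chunks: it hashes every
window and every light correction of a short window, and keeps the marked values.
An adversary can plant false markers. However, with high probability over the
hash function, \emph{no} text of the relevant length holds more than a constant
number of markers per code symbol. List recovery absorbs these at almost no cost
in rate.

\paragraph{Parameters.}
Fix constants $\eta>0$ and $0<\gamma\le1$, and put $n=s+\ell+\lambda_\sigma/h$.
Choose a constant integer $1/\xi\ge12$ with $(1-6\xi)(1+\eta)\ge1$, and set
\begin{gather*}
 \Gamma=\lceil 8/(\xi\gamma)\rceil,\qquad f=\Gamma/\xi^2,\qquad
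 b=\lceil\log(\lambda NV)\rceil,\\
 \beta=fb,\qquad \mu=\xi\beta+4b,\qquad B=\mu+\beta+2b,\qquad
 \theta=2^{-\mu-\beta},\qquad M=2^{B+b}.
\end{gather*}
A symbol has $\beta$ bits, a marker has $\mu$ bits, and $\theta2^B=2^{2b}$. For an
edit budget $k=o(n)$, let
\[
 m=\bigl\lfloor\min\{(\lambda_\sigma/b)^{1/2},\,(n/k)^{1/4}\}\bigr\rfloor,
\]
omitting the second term if $k=0$. Thus $m\to\infty$. Let $g$ be the least
multiple of $\ell$ such that
\begin{equation}\label{eq:g}
 hg\ge(1+\eta)(\lambda_\sigma+\lambda_\psi)\qquad\text{and}\qquad g\ge m^3k .
\end{equation}
Finally, put $R=\lfloor(1-3\xi)hg/\beta\rfloor$ and $K=\lfloor(1-3\xi)fR\rfloor$.
Since $hg=\omega(b)$, $h\le b$ and $B+5b\le(1+2\xi)\beta$, we have
\begin{gather}
 \beta R\ge Kb\ge(1-6\xi)hg\ge\max\{\lambda_\sigma+\lambda_\psi,\ hg/2\},\label{eq:cap}\\
 (1+\xi)R(B+5b)<hg,\qquad fR\le g<2^b,\qquad m=o(R).\label{eq:len}
\end{gather}
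So Lemma~\ref{lem:lr} applies, and a signature and a sketch fit in one message. We
pad them with zeros to $Kb$ bits.

\subsection{Private Generation Algorithm}

\paragraph{Keys.}
$\Setup$ samples signature keys, a PRF $F$, and an $(NM+\Gamma R)$-wise
independent function $G$. Both functions map pairs $(j,v)$, with $0\le j<2N$ and
$v\in\T^{\le2N}$, to $\bits^{\mu+\beta}$. Let $H=F\oplus G$. The public key
consists of the verification key and the descriptions of $F$ and $G$. The secret
key also contains the signing key. We rely on $F$ only against observers who lack
the public key, and on $G$ against those who have it.

\paragraph{Chunks.}
Given a prompt and previous tokens, let $p(z)$ be the probability that the model
continues with the string $z$. A \emph{chunk} is a string with $p(z)>0$ that is
minimal in the prefix order subject to
\[
 p(z)\le2^{-B}\qquad\text{or}\qquad |z|=g .
\]
It is \emph{light} if $p(z)\le2^{-B}$. The chunks form a prefix-free set on which
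$p$ is a probability distribution. Each chunk extends by one token a string of
length below $g$ and probability above $2^{-B}$. Hence there are at most
$gV2^B\le M$ chunks, and they can be listed in polynomial time. Under
Assumption~\ref{as:ent} every chunk is light, because $hg\ge B$.

\paragraph{Races.}
For a set $A$ of chunks, $\Race(p,A)$ draws independent uniform $X_z\in(0,1)$, sets
\[
 U_z=\begin{cases}\theta X_z&z\in A,\\ \theta+(1-\theta)X_z&z\notin A,\end{cases}
 \qquad\qquad \tau_z=\frac{-\ln(1-U_z)}{p(z)},
\]
and returns the chunk with the least $\tau_z$. Suppose that each chunk belongs to
$A$ independently with probability $\theta$. Then the $U_z$ are independent and
uniform, so the $\tau_z$ are independent exponentials of rates $p(z)$. The winner
then has law $p$, and the winning time is exponential of rate $1$. We treat real
arithmetic as exact; Appendix~\ref{app} shows that polynomial precision suffices.

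\begin{algorithm}[ht]
\caption{$\Watermark_\sk(\rho)$}\label{alg:w}
\begin{algorithmic}[1]
\State $x\gets\GenModel_s(\rho)$;\quad $j\gets-m$
\While{$|x|<N$}
 \If{$j\ge0$ and $R$ divides $j$}
  \State $w\gets x[-s:]$;\quad $C\gets\Encode(\Sign_\sk(w)\,\|\,\Sketch(w))$
 \EndIf
 \State compute the chunk distribution $p$ after $(\rho,x)$
 \If{$j\ge0$ and $z_{j-m},\dots,z_{j-1}$ were all light}
  \State $A\gets\{z: H(j,\,z_{j-m}\cdots z_{j-1}z)=0^\mu\,\|\,C_{j\bmod R}\}$;\quad
         $z_j\gets\Race(p,A)$
 \Else
  \State sample $z_j$ directly from $p$
 \EndIf
 \State $x\gets x\,\|\,z_j$;\quad $j\gets j+1$
\EndWhile
\State \Return $x[:N]$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:w}, \emph{segment $i$} is the string
$z_{iR}\cdots z_{(i+1)R-1}$, and its \emph{signed window} consists of the $s$
tokens before it. The \emph{tile} of step $j\ge0$ is $v_j=z_{j-m}\cdots z_j$.

\subsection{Public Detection Algorithm}

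Let $r=b/(m\log V)$ and $L=m^3r$, so that $L\le\lambda_\sigma/\log V\le g$. A
\emph{correction} of $y$ is a string of length at most $L$ within edit distance
$r$ of a window of $y$. A \emph{candidate} of $y$ is a pair $(j,v)$, where
$0\le j<2N$ and $v$ is a window or a correction of $y$. It is \emph{marked} if
$H(j,v)$ begins with $0^\mu$.

A correction arises from its window by a script of at most $L+r$ operations. At
most $r$ of them are not copies, and each of those has at most $3V$ possible
types. So one window has at most
\begin{equation}\label{eq:ball}
 \sum_{0\le i\le r}\frac{(3V(L+r))^i}{i!}\le\bigl(3\mathrm eV(m^3+1)\bigr)^r
 \le2^{\epsilon_mb},\qquad \epsilon_m=O\Bigl(\frac{\log m}{m}\Bigr),
\end{equation}
corrections. A text of length at most $2N$ therefore has at most
$2N(2N+1)^2(1+2^{\epsilon_mb})\le2^{4b}$ candidates, and Algorithm~\ref{alg:d}
runs in time $|y|\cdot\poly(\lambda)$.

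\begin{algorithm}[ht]
\caption{$\Detect_\pk(y,d)$}\label{alg:d}
\begin{algorithmic}[1]
\For{each window $u\,\|\,y'$ of $y$ with $|u|\le s+k$, $|y'|\le2g$, and each $0\le i<N/R$}
 \State $\mathcal V\gets\{(j-iR,c): (j,v)\text{ is a candidate of }y',\
        \lfloor j/R\rfloor=i,\ H(j,v)=0^\mu\,\|\,c\}$
 \If{$|\mathcal V|\le\Gamma R$}
  \For{each message in $\ListRecover(\mathcal V)$, parsed as $\sigma\,\|\,\psi$}
   \State $w\gets\Recover(u,\psi)$
   \State \textbf{accept} if $w\in\T^s$, $\ED(u,w)\le d$ and $\Verify_\pk(w,\sigma)$ accepts
  \EndFor
 \EndIf
\EndFor
\State \textbf{reject}
\end{algorithmic}
\end{algorithm}

\subsection{Formal Guarantees of Our Construction}

\begin{theorem}\label{thm:main}
Fix constants $\eta>0$ and $0<\gamma\le1$, and a signature scheme with
$\lambda_\sigma$-bit signatures. Let $s\ge1$ and $n=s+\ell+\lambda_\sigma/h$. In
each case below there is a model-agnostic scheme that, for every model satisfying
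Assumption~\ref{as:ent}, is an
\[
 \bigl(s,\ s+g,\ s+2g,\ \negl(\lambda)\bigr)\text{-publicly-detectable watermark with edit budget }k .
\]
\begin{enumerate}
\item[(a)] $k=0$ and $g=\ell\lceil(1+\eta)\lambda_\sigma/\alpha\rceil$.
\item[(b)] If $h\ge\gamma\log V$: any $k=o(n)$, with
$g\le(1+\eta)\lambda_\sigma/h+\ell+o(n)$.
\item[(c)] If $h\ge\gamma\log V$, $\lambda_\sigma=\lambda^{\Omega(1)}$ and
Assumption~\ref{as:prs} holds: some $k=\Omega(n)$, with
$g\le(1+\eta)\lambda_\sigma/h+\ell+\eta n$.
\end{enumerate}
In cases (b) and (c) the scheme allows key-dependent prompts. In all cases,
soundness and distortion-freeness hold without Assumption~\ref{as:ent}.
\end{theorem}

Since $s+2g=\Theta(n)$, the ratio $k/n$ is the tolerated edit rate up to a
constant factor. Cases (a) and (b) use the scheme above, with $\gamma=1$ in (a).
The values of $g$ follow from~\eqref{eq:g}: in (b) we have $m^3k\le n/m=o(n)$,
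and $\lambda_\psi/h=o(n)$ by~\eqref{eq:sketch}. The next four lemmas complete
these two cases. Section~\ref{sec:const} proves (c).

\begin{lemma}[Distortion-freeness]\label{lem:df}
For every efficient model, the scheme has negligible distortion.
\end{lemma}

\begin{proof}
Let the distinguisher request at most $Q$ responses. It does not see the key of
$F$, so we may replace $F$, and hence $H$, by a uniformly random function.

Compare this with an ideal experiment in which each race uses fresh independent
hash values. There, each chunk has law $p$ conditioned on the entire past,
including the codeword $C$. The ideal responses are therefore distributed exactly
as those of $\GenModel_N$.

The two experiments agree until a hash input repeats. Within one response the
inputs are distinct, since they include $j$. If step $j$ repeats an input $(j,v)$
from an earlier response, then $z_{j-m}\cdots z_{j-1}$ is a prefix of $v$ and
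consists of light chunks. In the ideal experiment, condition on the history
before these $m$ chunks. At most $QM$ earlier inputs have index $j$. For each of
them, prefix-freeness leaves at most one sequence of $m$ chunks that forms a
prefix of $v$. If its chunks are light, that sequence has probability at most
$2^{-mB}$. A repetition thus has probability at most $Q^2NM2^{-mB}$, which is
negligible because $m\to\infty$ and $B\ge\log\lambda$.
\end{proof}

\begin{lemma}[Completeness]\label{lem:comp}
The scheme is complete with $\delta_c=s+g$.
\end{lemma}

The proof rests on four claims, all under Assumption~\ref{as:ent}. Fix $F$ and the
signature keys, so that $H$ is $(NM+\Gamma R)$-wise independent. In case (a), let
$\mathcal P$ contain just the given prompt. In case (b), let it contain the given
prompt, if one is fixed in advance, and all prompts of at most $N$ tokens.

A \emph{state} consists of a prompt in $\mathcal P$, a text $x$ of fewer than $N$
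tokens, a suffix $x'$ of $x$, an index $0\le j<N$ and a symbol $c\in\bits^\beta$.
It determines $p$ and the set $A=\{z:H(j,x'z)=0^\mu\|c\}$. There are
$2^{O(2^b)}$ states. Call a race \emph{early} if its winning time is below $2^{2b}$.

\begin{claim}[Good hash functions]\label{cl:good}
Except with negligible probability over $H$, in every state $|A|\le2^{4b}$ and the
race is early with probability at least $1-2^{-\lambda}$.
\end{claim}

\begin{proof}
Fix a state. Its at most $M$ chunks belong to $A$ independently with probability
$\theta$, and $M\theta=2^{3b}$. For $t=2^{4b}$ we get
$\Pr[|A|\ge t]\le(\mathrm e2^{3b}/t)^t\le\exp(-t)$. Averaged over $H$, the race
fails to be early with probability $\exp(-2^{2b})$. By Markov's inequality, the
conditional failure probability given $H$ exceeds $2^{-\lambda}$ with probability
at most $2^\lambda\exp(-2^{2b})$. A union bound over the states finishes the
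proof, since $2^b\ge\lambda$.
\end{proof}

\begin{claim}[Short runs]\label{cl:short}
Fix $H$ as in Claim~\ref{cl:good} and a prompt in $\mathcal P$. Except with
negligible probability, every race is won by a member of its set $A$, and every
run of at most $(1+\xi)R$ consecutive chunks has fewer than $g$ tokens.
\end{claim}

\begin{proof}
All races are early except with probability $N2^{-\lambda}$. We have
$\tau_z\ge U_z/p(z)$, and all chunks are light. If $z\notin A$, then
$\tau_z\ge\theta2^B=2^{2b}$, so $z$ cannot win an early race. If $z\in A$ wins an
early race, then $X_z<p(z)2^B$, which has probability at most $p(z)2^B$.

Let $Y_j=1/p(z_j)$ if $z_j$ is sampled directly or wins an early race. Let $Y_j=0$
if its race is not early, and $Y_j=1$ if generation has stopped. Given the past,
the mean of $Y_j$ is at most $M$ for a direct sample and at most $|A|2^B$ for a
race. It is therefore always at most $2^{B+4b}$.

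Put $R'=\lfloor(1+\xi)R\rfloor$. By Markov's inequality and a union bound, every
product of $R'$ consecutive $Y_j$ is at most $2^{R'(B+5b)}$, except with
probability $N2^{-bR'}$. This bound is less than $2^{hg}$ by~\eqref{eq:len}. If
all races are also early, each run of at most $R'$ chunks thus has probability
above $2^{-hg}$ under the model. Since $\ell$ divides $g$,
Assumption~\ref{as:ent} shows that it has fewer than $g$ tokens.
\end{proof}

\begin{claim}[Few markers]\label{cl:few}
Each of the following holds except with negligible probability.
\begin{enumerate}
\item[(i)] For a fixed prompt, the untruncated response has fewer than $R$ marked
candidates other than the pairs $(j,v_j)$.
\item[(ii)] If $h\ge\gamma\log V$, then every string of length at most $2g$ has
fewer than $\Gamma R$ marked candidates.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Fix a possible transcript, consisting of the first $s$ tokens, the chunks and
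the signatures. It determines the distribution $p_j$, the hash inputs and the
target of each race. The races use at most $NM$ distinct inputs. So the transcript
has probability $W\prod_jp_j(z_j)$, where $W$ accounts for the direct samples and
the signatures.

Fix a set $Z$ of $R$ candidates of its text, none of the form $(j,v_j)$. Let $Z_j$
be the set of chunks whose hash input in race $j$ lies in $Z$. Then
$z_j\notin Z_j$ and $p_j(Z_j)\le R2^{-B}\le1/2$, and at most $R$ of the sets $Z_j$
are nonempty. If the transcript occurs, each $z_j$ beats all other chunks outside
$Z_j$. That event involves no input in $Z$. By $(NM+R)$-wise independence, the
probability that the transcript occurs and all of $Z$ is marked is at most
\[
 2^{-\mu R}\,W\prod_j\frac{p_j(z_j)}{1-p_j(Z_j)}
 \le2^{(1-\mu)R}\,W\prod_jp_j(z_j).
\]
Summing over the at most $2^{4bR}$ sets $Z$, and then over transcripts, gives the
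negligible bound $2^{(1-\xi\beta)R}$.

(ii) A fixed string has $\Gamma R$ or more marked candidates with probability at
most $2^{(4b-\mu)\Gamma R}=2^{-\xi\Gamma\beta R}$. By~\eqref{eq:cap},
\[
 \xi\Gamma\beta R\ge8\beta R/\gamma\ge4hg/\gamma\ge4g\log V .
\]
There are at most $V^{2g+1}$ strings, so the total probability is at most
$V^{1-2g}\le V^{-g}\le2^{-\lambda_\sigma}$.
\end{proof}

From now on assume the conclusions of Claims~\ref{cl:good} and~\ref{cl:short},
together with Claim~\ref{cl:few}(i) in case (a) or Claim~\ref{cl:few}(ii) in case
(b). In case (b), Claims~\ref{cl:good} and~\ref{cl:few}(ii) concern $H$ alone, and
Claim~\ref{cl:short} then holds for each prompt in $\mathcal P$. The prompt may
therefore be chosen after the keys.

\begin{claim}[One segment suffices]\label{cl:dec}
If $d\le k$ and $y$ $d$-contains the concatenation of a signed window $w$ and its
complete segment, then $\Detect_\pk(y,d)$ accepts.
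\end{claim}

\begin{proof}
Fix an alignment with at most $d$ edits. Charge each deletion or substitution to
the original token it affects, and each insertion to a neighboring original token.
Each interval of the original then corresponds to a window of $y$, at distance at
most the charge on that interval. Let $u$ and $y'$ be the adjacent windows that
correspond to $w$ and to the segment, and let $i$ be the number of the segment.
Then $\ED(u,w)\le d$ and $|y'|\le g+k\le2g$. So the detector examines $(u,y',i)$.
By Claim~\ref{cl:short}, each pair $(j,v_j)$ of this segment that is a candidate
of $y'$ puts the correct code symbol in $\mathcal V$. All but the first $m$ tiles
of the segment lie inside it.

In case (a), $y'$ is the segment itself. Hence $\mathcal V$ contains at least
$R-m\ge(1-\xi)R$ correct symbols, and $|\mathcal V|\le2R\le\Gamma R$ by
Claim~\ref{cl:few}(i).

In case (b), $|\mathcal V|\le\Gamma R$ by Claim~\ref{cl:few}(ii). A tile inside
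the segment is a correction of $y'$ unless its length exceeds $L$ or its charge
exceeds $r$. Each token lies in at most $m+1$ tiles, so there are at most
$(m+1)(g/L+k/r)$ such exceptions. By~\eqref{eq:g} and~\eqref{eq:cap},
\begin{equation}\label{eq:lost}
 \frac kr\le\frac gL=\frac{g\log V}{m^2b}\le\frac{hg}{\gamma m^2b}\le\frac{2fR}{\gamma m^2}.
\end{equation}
So at most $m+8fR/(\gamma m)\le\xi R$ correct symbols are missing.

In both cases Lemma~\ref{lem:lr} lists the embedded signature and sketch. Then
$\Recover$ returns $w$, and the detector accepts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The $m$ initial chunks and segment $0$ form a run of at most
$m+R\le(1+\xi)R$ chunks. By Claim~\ref{cl:short}, the run ends before position
$s+g\le N$. So segment $0$ is complete, and it lies in $x[:s+g]$ together with its
signed window. Apply Claim~\ref{cl:dec}.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
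The scheme is sound with $\delta_s=s$. If the signature scheme is $\kappa$-bit
unforgeable, then the watermark is $(\kappa-O(\log\lambda))$-bit unforgeable.
\end{lemma}

\begin{proof}
A signature forger samples $F$ and $G$ and simulates $\Watermark$ with its signing
oracle. Each message it submits is a length-$s$ window of a response. It then runs
the detector on the output $(y,d)$ of the watermark forger. Acceptance yields a
valid pair $(w,\sigma)$ such that $y$ $d$-contains $w$. If $(y,d)$ is a forgery,
then $w$ is a window of no response, so it was never signed. The reduction
preserves the success probability and multiplies the running time by
$\poly(\lambda)$.
\end{proof}

The same reduction shows that the string $w$ found by the detector is a verbatim
excerpt of a response, except with negligible probability.

\begin{lemma}[Robustness]\label{lem:rob}
The scheme is robust with $\delta_r=s+2g$.
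\end{lemma}

\begin{proof}
Let $t_i$ be the number of tokens before segment $i$. Claim~\ref{cl:short} gives
$s\le t_0<s+g$. It also shows that if $t_i\le N-g$, then segment $i$ is complete
and $t_{i+1}<t_i+g$. Consider a window $x[a:a+s+2g]$, and take the first $i$ with
$t_i\ge a+s$. Then $t_i<a+s+g\le N-g$, and so $t_{i+1}<a+s+2g$. The window
contains segment $i$ and its signed window. Apply Claim~\ref{cl:dec}.
\end{proof}

\subsection{A Constant Fraction of Edits}\label{sec:const}

We needed $m\to\infty$ only to keep hash inputs from repeating. For case (c) we
replace the $m$ preceding chunks in each hash input by a random nonce, which a
short \emph{header} transmits. The header adapts the pseudorandom code of
\citet{CGGMW}. That code has low rate here, but it carries only the nonce.

Now let $m$ be a large constant, and let $k=\lfloor\zeta n\rfloor$ for a constant
$\zeta>0$ that is small relative to $m$. Keep the other parameter definitions.
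By~\eqref{eq:sketch} and~\eqref{eq:g}, a small enough $\zeta$ gives the bound on
$g$ in (c). Let $q$ be the power of two in $(\xi R/2,\xi R]$. By~\eqref{eq:cap},
\[
 q\ge\xi\lambda_\sigma/(4\beta)=\lambda^{\Omega(1)}\qquad\text{and}\qquad q\le g=O(bq).
\]
The first bound does not depend on $m$. We can therefore choose $m$ so that
\begin{equation}\label{eq:mc}
 \epsilon_mb\le\tfrac14\log q\qquad\text{and}\qquad
 \frac{4fR}{\gamma m^2}\le\frac q{32}.
\end{equation}

\paragraph{Generation.}
Add to both keys the permutations of Assumption~\ref{as:prs} and an $M$-wise
independent function $H_0:\T^{\le g}\to\F_q^2$. Give $H$ a further argument
$\nu\in\mathcal N$. There are no initial chunks after the first $s$ tokens. Each
segment consists of $q$ header chunks and $R$ body chunks, and $C$ is computed as
before from the $s$ tokens preceding the segment.

For each segment, form a fresh sample $(c_e)$ as in Assumption~\ref{as:prs}, with
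underlying polynomial $\nu$. Each header chunk is drawn as follows.
\begin{enumerate}
\item Draw $e\in\F_q$ uniformly. Set $t=(e,c_e)$ if $e$ is new in this header.
Otherwise set $t=(e,c')$ for a fresh uniform $c'$.
\item Let $\hat p$ be the law of $H_0(z)$ for $z\sim p$. With probability
$\min\{1,q^2\hat p(t)\}$, set $t'=t$. Otherwise draw $t'$ with probability
proportional to $\max\{0,\hat p(t')-q^{-2}\}$.
\item Draw $z\sim p$ conditioned on $H_0(z)=t'$.
\end{enumerate}
Step 2 is the maximal coupling. If $t$ is uniform, then $t'\sim\hat p$ and so
$z\sim p$. For $0\le j<R$, body chunk $j$ is $\Race(p,A)$ with
$A=\{z:H(j,\nu,z)=0^\mu\|C_j\}$.

\paragraph{Detection.}
For each correction $v$ of $y'$, compute $(e,c)=H_0(v)$ and record the point
$(\pi(e),\pi_e^{-1}(c))$. Only windows of length at most $L+r$ have corrections.
By~\eqref{eq:ball} and~\eqref{eq:mc}, the number of points is at most
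$O(gL)2^{\epsilon_mb}\le q^{3/2}$. Since $q/32>\sqrt{q^{1/5}q^{3/2}}$,
Theorem~\ref{thm:gs} lists all $\nu\in\mathcal N$ that pass through at least
$q/32$ of the points. For each of them, run lines 2 onward of the loop in
Algorithm~\ref{alg:d}, with $i=0$ and hash values $H(j,\nu,v)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The proof of soundness is unchanged.

\emph{Distortion-freeness.} Replace $H$ by a random function. The nonces in $Q$
responses are distinct except with probability
$(QN)^2/|\mathcal N|=\negl(\lambda)$. If they are distinct, no input of $H$
repeats. So we may replace every race by a direct sample from $p$. The nonces and
permutations now affect the experiment only through the samples $(c_e)$, which
Assumption~\ref{as:prs} lets us replace by uniform vectors. Each target $t$ is then
uniform and independent of the text so far, so the header chunks also have law $p$.

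\emph{Completeness and robustness.} We check the four claims, using
$\log|\mathcal N|=o(q)$.

In Claim~\ref{cl:good}, a state contains $\nu$ in place of $x'$, and there are
still $2^{O(2^b)}$ states. We also require $\hat p(t)\ge1/(2q^2)$ for all states
and all $t$. The quantity $\hat p(t)$ has mean $q^{-2}$ and is a sum of
independent variables in $[0,2^{-B}]$. By the Chernoff bound, each requirement
fails with probability at most $\exp(-2^B/(8q^2))\le\exp(-2^{2b})$. So the union
bound still applies.

In Claim~\ref{cl:short}, set $Y=1/p(z)$ for a header chunk $z$. Each $z$ is drawn
with conditional probability at most $2q^2p(z)$, so $Y$ has conditional mean at
most $2q^2M\le2^{B+4b}$. The proof goes through, and it covers whole segments
because $q+R\le(1+\xi)R$.

In Claim~\ref{cl:few}(ii), we take a union bound over $\nu$ as well. The failure
probability becomes $|\mathcal N|V^{1-2g}\le V^{-g}$.

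For Claim~\ref{cl:dec}, call a header chunk \emph{useful} if its $e$ is new, $c_e$
was not replaced by noise, and $t'=t$. Reveal the noise in each coordinate when
that coordinate is first used. Each of the first $q/2$ header chunks is then
useful with conditional probability at least
$\frac12\cdot\frac34\cdot\frac12=\frac3{16}$. So every complete header has at least
$q/16$ useful chunks, except with probability $N\exp(-\Omega(q))$. These chunks
give distinct points on the graph of $\nu$.

By~\eqref{eq:lost} and~\eqref{eq:mc}, at most $g/L+k/r\le q/32$ chunks of the
segment fail to be corrections of $y'$. At least $q/32$ useful chunks remain, so
the true nonce is listed. For that nonce, $|\mathcal V|\le\Gamma R$ and at most
$q/32\le\xi R$ correct symbols are missing. This proves Claim~\ref{cl:dec}, and
Lemmas~\ref{lem:comp} and~\ref{lem:rob} follow as before.
\end{proof}

\section{Lower Bounds}

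One might hope to reduce $\delta_r$ from $s+2g$ to about $s+g$, for instance by
interleaving signatures so that cropping wastes none of them. We show that no such
saving is possible in general. The attack uses the public detector to guide a search.

\begin{theorem}\label{thm:lower}
Let $\T=\bits$, and let $\alpha,\ell$ be positive integers with
$\ell-\alpha=\omega(\log\lambda)$. Suppose that a model-agnostic scheme is a
$\kappa$-bit unforgeable $(\delta_s,\delta_c,\delta_r,1/4)$-publicly-detectable
watermark for every efficient model satisfying Assumption~\ref{as:ent}, where
$\ell\le\delta_s\le\min\{\delta_c,\delta_r\}$. Then:
\begin{enumerate}
\item[(1)] $h(\delta_c-\delta_s)\ge\kappa-O(\alpha+\log\lambda)$.
\item[(2)] If $N\ge6\delta_r$, then $h(\delta_r-\delta_s)\ge2\kappa-O(\alpha+\log\lambda)$.
\end{enumerate}
Both bounds hold even if forgers may request only one response and must use radius $0$.
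\end{theorem}

\subsection{The Hard Models}

Divide the text into blocks of $\ell$ bits, and write $x_{\le i}$ for the first
$i$ blocks of $x$. Let $\Phi$ map sequences of blocks to $\bits^{\ell-\alpha}$.
After a sequence $v$ of whole blocks, $\Model_\Phi$ outputs $\Phi(v)$ followed by
$\alpha$ uniform bits. It ignores the prompt. Any $\ell$ consecutive positions
include $\alpha$ uniform bits, so Assumption~\ref{as:ent} holds. A
\emph{$\Phi$-extension} of $u$ is a string $u\|z$ such that $z$ has positive
probability after $u$.

Put $a=\lfloor(\ell-\alpha)/2\rfloor$. The two \emph{tags} of a block are its
first $a$ bits and its next $a$ bits. Any $\ell$ consecutive positions contain a
whole tag. A string is \emph{repeat-free} if its length-$a$ windows are distinct.

Let $\delta=\delta_c$ in part (1) and $\delta=\delta_r$ in part (2). A string of
length at least $\delta$ is \emph{valid} if it is repeat-free and the detector
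accepts its last $\delta$ bits. A response $x$ is \emph{typical} if it is a
repeat-free $\Phi$-extension of the empty string and the detector accepts
$x[:\delta]$ in part (1), or every length-$\delta$ window of $x$ in part (2).

Each model query reads one value of $\Phi$. We may assume that $\Watermark$
finishes by querying $\Phi$ at every block prefix of its output. Let $T\ge N$ be a
polynomial bound on its number of queries. Draw $\Phi$ from a $T$-wise independent
family on the polynomially long arguments that can be queried, so that
$\Model_\Phi$ is efficient.

Over this choice, a plain response is a uniform string. It is repeat-free except
with probability $N^22^{-a}=\negl(\lambda)$. A distinguisher can check both
repeat-freeness and consistency with $\Phi$. The hypotheses apply to the worst
$\Phi$ for each $\lambda$, and so they hold on average over $\Phi$. Hence a
watermarked response is typical with probability at least
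$3/4-\negl(\lambda)\ge1/2$.

Our forgers never query the model. Their success probability, and the probability
of a typical response, are thus unchanged if $\Phi$ is fully random. We analyze
that case. Averaging over the $T$-wise independent family then fixes one efficient
model on which the forger succeeds.

\subsection{From Search to Forgery}

The next lemma is a forking argument in the style of \citet{PS}. It accounts for
the provider's ability to look ahead in the model.

\begin{lemma}\label{lem:fork}
Let $I$ be a set of block counts. Let $\Search^\Phi(u)$ be a randomized procedure
that is given $\pk$ and a string $u$ of $i\in I$ blocks, and that queries $\Phi$
only at arguments with prefix $u$. Suppose that:
\begin{enumerate}
\item[(i)] It either fails or returns a valid string $u\|z$ of length at most $N$.
Within the last $\delta$ bits of that string, each length-$\delta_s$ window has
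its last $\ell$ bits in $z$.
\item[(ii)] Whenever $x$ is typical, some $i\in I$ is \emph{weak}, meaning that
$\Search^\Phi(x_{\le i})$ succeeds with probability at least $1/2$ over its own coins.
\end{enumerate}
Then a forger that requests one response and runs $\Search$ once succeeds with
probability $1/\poly(\lambda)$.
\end{lemma}

\begin{proof}
The forger obtains $x$ and picks $i\in I$ uniformly. It lazily samples an
independent random function $\Phi'$, runs $\Search^{\Phi'}(x_{\le i})$, and
outputs the last $\delta$ bits of the result.

Let $W_{i,c}$ be the event that $x$ is typical, $i$ is weak, and the $c$-th query
of $\Watermark$ is the first with prefix $x_{\le i}$. These events cover all
typical executions. So some $W=W_{i,c}$ has probability at least $1/(2|I|T)$.
Suppose that the forger picks this $i$.

Let $\mathcal H$ consist of the keys, the coins of $\Watermark$, and its first
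$c-1$ oracle answers. Put $w(\mathcal H)=\Pr[W\mid\mathcal H]$, and consider a
history with $w(\mathcal H)>0$. It determines the $c$-th query. Let $u$ be the
first $i$ blocks of that query. Then no earlier query has prefix $u$, and
$u=x_{\le i}$ whenever $W$ occurs.

Given $\mathcal H$, the functions $\Phi$ and $\Phi'$ are independent and
identically distributed on arguments with prefix $u$. So $\Search^{\Phi'}(u)$
succeeds with the same conditional probability as $\Search^\Phi(u)$, which is at
least $w(\mathcal H)/2$. Its success is conditionally independent of $W$. Therefore
\[
 \Pr[W\text{ occurs and the forger's search succeeds}]
 \ge\tfrac12\E[w(\mathcal H)^2]\ge\frac1{8|I|^2T^2}.
\]

Suppose that this event occurs, but the output shares a length-$\delta_s$ window
with $x$. By (i), $z$ shares $\ell$ consecutive bits with $x$, so a tag of $x$
occurs in $z$. This tag is not from $u$, since $u\|z$ is repeat-free. It is
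therefore part of a value of $\Phi$ that was first queried at time $c$ or later.
Now condition on $\mathcal H$, $\Phi'$ and the coins of the search. Then $z$ is
fixed, while each new answer of $\Phi$ is uniform. So this coincidence has
probability at most $2TN2^{-a}=\negl(\lambda)$. Subtracting it and dividing by
$|I|\le N+1$ proves the lemma.
\end{proof}

\subsection{The Two Searches}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(1) Let $I=\{\lfloor\delta_s/\ell\rfloor-1\}$. The search tries all
$\Phi$-extensions of $u$ of total length $\delta_c$ and returns a valid one.
Condition (i) holds because $|u|+\ell\le\delta_s$. Condition (ii) holds because
$x[:\delta_c]$ is valid when $x$ is typical. There are at most
$2^{h(\delta_c-\delta_s)+3\alpha}$ extensions. Lemma~\ref{lem:fork} and
$\kappa$-bit unforgeability give
$\kappa\le h(\delta_c-\delta_s)+3\alpha+O(\log\lambda)$.

(2) Put
\[
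 D=\lceil(\delta_r-\delta_s)/\ell\rceil+1,\qquad J=\lceil2^{\alpha D/2}\rceil,\qquad
 i_0=\lceil\delta_r/\ell\rceil,\qquad I=\{i_0,\dots,i_0+D\}.
\]
Then $(i_0+2D)\ell\le6\delta_r\le N$. Let $\mathcal Z(u,j)$ be the set of valid
$\Phi$-extensions of $u$ by $j$ blocks. The search has two phases.
\begin{itemize}
\item \emph{Guessing.} Draw $J$ independent uniform $\Phi$-extensions of $u$ by
$D$ blocks. If one is valid, return it.
\item \emph{Tracking.} Set $\mathcal L_0=\{u\}$. For $j=1,\dots,D$, let
$\mathcal L_j$ contain all valid one-block $\Phi$-extensions of members of
$\mathcal L_{j-1}$. Fail if $\mathcal L_j$ is empty or has more than $J$ members.
Return a member of $\mathcal L_D$.
\end{itemize}
This takes time $J2^\alpha\poly(\lambda)$. Condition (i) holds because
$|z|=D\ell\ge\delta_r-\delta_s+\ell$. For condition (ii), let $x$ be typical.

Suppose first that $|\mathcal Z(x_{\le i},D)|\ge J$ for some $i\in I$. Each guess
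from $x_{\le i}$ is then valid with probability at least $J2^{-\alpha D}\ge1/J$.
Guessing succeeds with probability at least $1-1/\mathrm e$, so $i$ is weak.

Otherwise, take $i=i_0+D$ and $u=x_{\le i}$. Since $x$ is consistent with $\Phi$,
for $1\le j\le D$ we have
\[
 \mathcal L_j\subseteq\mathcal Z(x_{\le i},j)\subseteq\mathcal Z(x_{\le i_0+j},D).
\]
The last set has fewer than $J$ members, so no list overflows. By induction on
$j$, the list $\mathcal L_j$ contains $x_{\le i+j}$, so no list is empty. Tracking
therefore succeeds, and $i$ is weak.

Lemma~\ref{lem:fork} now gives $\kappa\le\alpha D/2+\alpha+O(\log\lambda)$. The
result follows from $\alpha D\le h(\delta_r-\delta_s)+2\alpha$.
\end{proof}

\paragraph{Tightness of the lengths.}
Suppose that $\alpha+\log\lambda=o(\kappa)$, and use a $\kappa$-bit unforgeable
signature scheme. By Lemma~\ref{lem:sound}, both gaps in
Theorem~\ref{thm:main}(a) are within a factor $(1+\eta+o(1))\lambda_\sigma/\kappa$
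of Theorem~\ref{thm:lower}. Both proofs also hold relative to oracles that are
independent of the model. Consider an ideal signature oracle, whose signatures are
independent uniform strings that the public can only test. It has
$\kappa=\lambda_\sigma-O(1)$. In that setting the leading constants $1$ and $2$
are exact.

\paragraph{Tightness of the edit rate.}
Take the model that outputs uniform bits, and let $N=\delta_r$. A watermark with
negligible distortion and $k=\Omega(N)$ has pseudorandom outputs that are still
accepted after a constant rate of random bit flips. Soundness makes it reject each
fixed string. It is thus a zero-bit pseudorandom code for constant noise.
\citet{GGW} prove that no statistically secure such code exists relative to a
random oracle, or to any efficient stateless oracle built from a secret random
function. So black-box use of random oracles and signatures cannot improve $o(n)$
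to $\Omega(n)$ in Theorem~\ref{thm:main}(b).

\section{Related Work}

\subsection{Unforgeable Watermarks}

The framework and the idea of embedding a signature are due to \citet{FGJ}.
\citet{CG} add unforgeable public attribution to a watermark whose robust detector
remains secret.

The closest work is \citet{LSS}. They define watermarks that are simultaneously
robust, unforgeable and recoverable. We take from them the design in which each
block carries a signature and recovery information for the preceding text. Their
instantiations concern substitutions: a constant fraction with a secret detection
key, and a subconstant fraction with a public key and a random oracle. Their
framework accepts any closeness predicate, given a suitable embedding. Our
contributions are an embedding for edit distance at nearly the entropy rate, its
standard-model analysis, and the lower bounds. Their definitions allow
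key-dependent prompts of any polynomial length, whereas we bound that length in
advance. The union bound that handles such prompts follows the use of bounded
independence for samplable sources by \citet{TV}.

\citet{DH} give a practical public scheme that scores text against signed registry
records. It does not aim to authenticate the text against an adversary who
optimizes against the detector.

\subsection{Robust Watermarks}

Distortion-freeness across many responses is the undetectability notion of
\citet{CGZ}, who also introduced seeding a PRF with text of high empirical
entropy. Pseudorandom codes \citep{CG} combine it with a constant error rate.
\citet{GM} handle edits over large alphabets, and \citet{AAC} handle adversaries
with oracle access to the detector. \citet{GG} observe that one-way functions
suffice for any subconstant rate of random errors. Theorem~\ref{thm:main}(b)
reaches the same threshold for worst-case edits, with public detection and
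unforgeability.

\citet{CGGMW} obtain a constant edit rate against adversaries who know the key. We
borrow their strategy of enumerating small edit balls and then applying list
recovery, and our header is built on their code. \citet{LS} give a concrete
distinguisher for permuted Reed--Solomon codes. It needs superpolynomially many
samples and does not contradict the conjecture.

\subsection{Linguistic Steganography}

High embedding rates are known when the receiver can compute the sender's
distribution \citep{Meteor,SdW}. A public detector cannot do this, since it lacks
the model and the prompt. \citet{Zam} embeds a payload of length linear in the
entropy of the response, and decodes it with a secret key and without the prompt.

\section{Conclusion}

An unforgeable public watermark can certify an excerpt using little more than one
signature's worth of entropy after it. Tolerating arbitrary cropping doubles this
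cost, and for ideal signatures neither cost can be reduced. At constant entropy
density, any subconstant rate of edits adds only a lower-order term and at most
one block to $g$.

\paragraph{Limitations and future work.}
Our results are asymptotic, and we have not implemented the scheme. Its running
time and key size are polynomials whose degree grows like $1/(\gamma\eta^3)$. The
generator needs next-token probabilities, whereas rejection sampling needs only
samples. The constant edit rate in Theorem~\ref{thm:main}(c) is small and rests on
a recent conjecture. Theorem~\ref{thm:lower} assumes
$\ell-\alpha=\omega(\log\lambda)$, and we do not know whether it extends to
constant $\ell$.

\appendix
\section{Additional Preliminaries}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lr}]
We follow \citet{GW}. Let $\chi$ generate $\F_{2^b}^*$. View a message as a
polynomial $P$ of degree below $K$, and set
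\[
 \Encode(P)_j=\bigl(P(\chi^{fj}),\dots,P(\chi^{fj+f-1})\bigr).
\]
Put $S=\xi f=\Gamma/\xi$ and $D=\xi fR$. Find polynomials $A_0,\dots,A_{S-1}$ of
degree at most $D$, not all zero, such that
\[
 \sum_{i<S}A_i(\chi^{fj+t})\,c_{t+i}=0\qquad
 \text{for all }(j,(c_0,\dots,c_{f-1}))\in\mathcal V\text{ and }0\le t\le f-S .
\]
They exist because there are $S(D+1)>\Gamma fR$ unknowns and at most $\Gamma fR$
homogeneous equations.

Suppose that $P$ has the stated agreement. The polynomial
$\sum_iA_i(X)P(\chi^iX)$ has degree below $D+K\le(1-2\xi)fR$. It has at least
$(1-\xi)^2fR$ distinct roots, so it is zero. Thus $P$ lies in the linear space of
solutions of $\sum_iA_i(X)P(\chi^iX)=0$ with degree below $K$.

After dividing the $A_i$ by a common power of $X$, we may assume that some
$A_i(0)\ne0$. If the lowest term of a nonzero solution has degree $t$, then
$\sum_iA_i(0)\chi^{it}=0$. The elements $\chi^t$ with $t<K$ are distinct, so fewer
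than $S$ values of $t$ are possible. The solution space therefore has dimension
below $S$, and we list it in time $2^{O(b)}$.
\end{proof}

\paragraph{Finite precision.}
For any fixed $A$, the times $\tau_z$ in a race are independent and have densities
at most $1/\theta=\poly(\lambda)$. Except with probability
$O(M^22^{-\lambda}/\theta)$, they are pairwise at least $2^{-\lambda}$ apart and
each $1-U_z$ is at least $2^{-\lambda}$. The probabilities $p(z)$ have polynomial
bit length, so polynomially many bits of each $X_z$ then determine the winner. All
other random choices have rational probabilities and can be made with error
$2^{-\lambda}$. Finite precision therefore changes the distribution of a response
by a negligible amount, uniformly over keys and prompts.

\end{document}
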